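# Dimension reduction in regression beyond the termination index

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Seeded dimension reduction estimates the central subspace by an iteration that, in the population, stops after finitely many steps. We ask what the sample iteration does after that point. When the number $p$ of predictors is fixed and the sample moments have a nonsingular normal limit, it restarts with the sampling error as its seed. If the population Krylov matrices have the largest ranks that the envelope allows, the remaining dislocations descend a staircase of orders $n^{-1},n^{-2},\ldots$, whose step lengths we determine from the eigenvalue multiplicities outside the envelope. For a vector seed in normal linear models whose distinct eigenvalues and signal strengths are fixed, we find the law of the staircase for every $p=o(n)$, and show that the dislocations lose all trace of termination when $p/n\to\infty$. The published null approximation for the termination test is incorrect in general: at nominal level 5% its limiting size can exceed 60%. We give an inversion-free calibration that is valid for vector seeds and fixed $p$.

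*Some key words:* Central subspace; Conjugate gradients; Nonregular limit; Partial least squares; $\Sigma$-envelope.

## 1. INTRODUCTION

Let $X\in\mathbb R^p$ have covariance matrix $\Sigma>0$, and let $\nu$ be a $p\times d$ seed of rank $d$, so that $\beta=\Sigma^{-1}\nu$ spans the central subspace. Cook, Li & Chiaromonte (2007) avoid inverting $\Sigma$ by computing
$$R_u=(\nu,\Sigma\nu,\ldots,\Sigma^{u-1}\nu),\qquad B_u=R_u(R_u^T\Sigma R_u)^+R_u^T\nu .$$
These are the block conjugate gradient iterates (O'Leary, 1980). For $\nu=\operatorname{cov}(X,Y)$ with scalar $Y$ they are the partial least squares coefficients (Helland, 1990). The sequence reaches $\beta$ at the termination index $u^*$, and from then on the dislocation $F_u=\operatorname{tr}\{(B_{u+1}-B_u)^T\Sigma(B_{u+1}-B_u)\}$ is zero.

The sample sequence does not stop at $u^*$, and two parts of the methodology depend on what it does next. Cook et al. regard overestimation of $u^*$ as largely harmless, and they select the index by referring $\hat f_u=n\hat F_u$ to a weighted chi-squared distribution. They leave the case $p\to\infty$ open. Both recommendations concern indices at which $R_u$ or $R_{u+1}$ has lost rank, so that the delta method is not available. In this article we determine the behaviour of the sample sequence at those indices.

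The distribution theory that we know of avoids this situation. Denham (1997) and Phatak, Reilly & Penlidis (2002) linearize the partial least squares estimator, and the bounds of Castelli (2026) assume a Krylov matrix of full rank. Cook, Helland & Su (2013) obtain the limit law for one correctly specified component and show that it can be less efficient than least squares. Yoo (2013) selects the index by the bootstrap, and Ahn & Bae (2022) show that surplus components can harm forecasts in factor models.

Related ideas come from numerical analysis. Greenbaum (1989) studied conjugate gradients for matrices with tight eigenvalue clusters. Batenkov et al. (2021) showed that the singular values of a Vandermonde matrix with clustered nodes are graded by the cluster sizes, which is a deterministic scalar relative of our Theorem 2. Paquette & Trogdon (2023) give exact chi-squared representations of the iteration for Wishart matrices with identity covariance, and Ding & Trogdon (2022) treat more general covariances with $p$ proportional to $n$. In our problem the seed is estimated along with $\Sigma$, it may be a matrix, and the rank deficiency of the population iteration determines the limit.

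We use the following notation. The distinct eigenvalues of $\Sigma$ are $\lambda_1,\ldots,\lambda_q$, with projections $P_i$ and multiplicities $m_i$. The $\Sigma$-envelope $\mathcal M=\oplus_iP_i\operatorname{span}(\nu)$ has dimension $m<p$, and $Q$ is the orthogonal projection on to $\mathcal M^\perp$. The multiplicity of $\lambda_i$ within $\mathcal M^\perp$ is $p_i\ge0$, and
$$q_s=\#\{i:p_i\ge s\}.$$
We put $\|A\|_\Sigma^2=\operatorname{tr}(A^T\Sigma A)$, $B_0=0$ and $\mathcal E_u=\|\beta-B_u\|_\Sigma^2$, so that $F_u=\mathcal E_u-\mathcal E_{u+1}$. The same quantities computed from $\Sigma$ and another seed $z$ are $B_u[z]$, $\mathcal E_u[z]$ and $F_u[z]$. For a subspace $\mathcal R$ with basis matrix $R$, let $G_{\mathcal R}=R(R^T\Sigma R)^{-1}R^T$. Hats denote sample versions; $\hat\beta=\hat\Sigma^{-1}\hat\nu$ is used only in the analysis.

## 2. THE SAMPLE SEQUENCE AFTER TERMINATION

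### 2.1. Population-level relations

For a polynomial $c(x)=\sum_jc_{(j)}x^j$ with coefficients in $\mathbb R^d$, put $L(c)=\sum_j\Sigma^j\nu c_{(j)}$. If $\mathcal P_u$ is the space of such polynomials of degree less than $u$, then $\operatorname{span}(R_u)=L(\mathcal P_u)$. Order the monomials as $e_1,\ldots,e_d,xe_1,\ldots,xe_d,\ldots$, where the $e_l$ are the coordinate vectors.

Let $k_l$ be the least $j$ for which $\Sigma^j\nu e_l$ is a linear combination of earlier columns. This gives a polynomial $c_l$ with leading monomial $x^{k_l}e_l$ and $L(c_l)=0$. The $k_l$ are the controllability indices of linear systems theory (Brunovský, 1970). We write $c^\lambda(x)=\{c(x)-c(\lambda)\}/(x-\lambda)$.

**LEMMA 1.** *(i) We have $u^*=\max_lk_l$ and $m=\sum_lk_l$. For $u\ge u^*$, the polynomials $x^je_l$ $(j<k_l)$ and $x^jc_l$ $(j<u-k_l)$ form a basis of $\mathcal P_u$, and $L$ maps the first group to a basis of $\mathcal M$.*

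*(ii) For each real $\lambda$, the map $(y,h)\mapsto\{y^Tc_l(\lambda)+h^TL(c_l^\lambda)\}_{l=1}^d$ from $\mathbb R^d\times\mathcal M$ to $\mathbb R^d$ is onto.*

*(iii) For every $u$, $(\lambda_{\min}/\lambda_{\max})\mathcal E_u\le F_u\le\mathcal E_u$.*

All proofs are given in the Appendix.

### 2.2. The first restart

For the rest of §2, $p$ is fixed and the following condition holds.

*Condition 1.* The observations are independent and identically distributed, and $(\hat\Sigma-\Sigma,\hat\nu-\nu)$ is a sample mean of centred square-integrable terms plus $o_p(n^{-1/2})$. The normal limit $(W,w)$ of $n^{1/2}(\hat\Sigma-\Sigma,\hat\nu-\nu)$ has a density on the space of pairs formed by a symmetric matrix and a $p\times d$ matrix.

Right multiplication of $\hat\nu$ by a nonsingular matrix does not change the estimated subspaces, so the condition may be checked before the seed is normalized.

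Let $\dot L(c)$ be the derivative of $L(c)$ with respect to $(\Sigma,\nu)$ in the direction $(W,w)$. Choose a $d\times d$ matrix polynomial $b$ of degree less than $u^*$ with $L(b)=\beta$, applying $L$ column by column. Define the normal random elements
$$\zeta_l=Q\dot L(c_l),\qquad Z=Q\dot L(I_d-xb).$$

**THEOREM 1.** *Under Condition 1, let $u\ge u^*$ and $ud-m\le q_1$. Then*
$$\mathcal K_u=\operatorname{span}\{\Sigma^j\zeta_l:0\le j<u-k_l,\ 1\le l\le d\}$$
*has dimension $ud-m$ almost surely. In distribution, jointly over such $u$ and with the sample moments,*
$$\operatorname{span}(\hat R_u)\to\mathcal M\oplus\mathcal K_u,\qquad n^{1/2}(\hat B_u-\hat\beta)\to(G_{\mathcal K_u}-\Sigma^{-1})Z .$$

Thus a column that becomes redundant in the population is replaced in the sample by a random direction, and the iteration continues on that direction. If $d$ does not divide $m$, this has already happened at the true index.

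**COROLLARY 1.** *Under Condition 1 with $d=1$, jointly for all $j\ge0$,*
$$n^{1/2}(\hat B_{u^*+j}-\hat\beta)\to B_j[Z]-\Sigma^{-1}Z,\qquad \hat f_{u^*+j}\to F_j[Z]$$
*in distribution. For $0<j<q_1$, the estimator $\hat B_{u^*+j}$ is not asymptotically linear. For $j\ge q_1$ it equals $\hat\beta+o_p(n^{-1/2})$.*

### 2.3. The staircase

The restarted iteration also terminates, and $\hat f_u$ then tends to zero. The next theorem gives the order of every remaining dislocation. Its rank assumption says that the $k_l$ differ by at most one, which is automatic when $d=1$.

**THEOREM 2.** *Under Condition 1, suppose that $\operatorname{rank}(R_u)=\min(ud,m)$ for all $u$. For $u\ge u^*$ with $ud<p$, let $s(u)$ be the least integer $s$ such that*
$$m+\sum_{i=1}^q\min(p_i,sd)>ud .$$
*Then $n^{s(u)}\hat F_u$ and $n^{s(u)}\hat{\mathcal E}_u$ converge in distribution to random variables that are almost surely positive and finite.*

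For $d=1$, termination is followed by $q_1$ dislocations of order $n^{-1}$, then $q_2$ of order $n^{-2}$, and so on. The step lengths form the partition conjugate to $(p_1,\ldots,p_q)$.

The simulation designs of Cook et al. with $p=10$ and $u^*=2$ show both patterns. With ten distinct eigenvalues, $\hat F_2,\ldots,\hat F_9$ all have order $n^{-1}$. With two eigenvalues of multiplicity five, their orders are
$$n^{-1},\ n^{-1},\ n^{-2},\ n^{-2},\ n^{-3},\ n^{-3},\ n^{-4},\ n^{-4}.$$
A sharp drop in the dislocations therefore need not mark the termination index.

## 3. NORMAL LINEAR MODELS

### 3.1. The cost of overestimation

In §§3 and 4 we take $d=1$ and
$$X\sim N(0,\Sigma),\qquad Y=\beta^TX+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2),\tag{1}$$
with $\varepsilon$ independent of $X$, $\beta\neq0$ and $\sigma>0$. The estimators are $\hat\Sigma=n^{-1}\sum X_aX_a^T$ and $\hat\nu=n^{-1}\sum X_aY_a$; centring would only replace $n$ by $n-1$.

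Put $\nu_i=P_i\nu$ and $K=\{i:\nu_i\ne0\}$. Then $u^*=|K|$, and
$$\pi(x)=1-xb(x)=\prod_{i\in K}(1-x/\lambda_i).$$
Let $\pi_l(x)=\pi(x)/(x-\lambda_l)$ for $l\in K$. For fixed $p$, Condition 1 holds, and we show in the Appendix that $Z$ has covariance matrix $V=\sum_iV_iP_iQ$, where
$$V_i=\lambda_i\Big\{\sigma^2\pi(\lambda_i)^2+\lambda_i^2\sum_{l\in K}\pi_l(\lambda_i)^2\|\nu_l\|^2/\lambda_l\Big\}>0.\tag{2}$$
Let $r_j$ be the mean squared $\Sigma$-norm of the limit in distribution of $n^{1/2}(\hat B_{u^*+j}-\beta)$. The corresponding value for least squares is $p\sigma^2$.

**COROLLARY 2.** *In model (1) with $p$ fixed, $r_j=p\sigma^2$ for $j\ge q_1$. Moreover:*

*(i) if $\nu$ has a nonzero projection on every eigenspace, then $r_0>r_1>\cdots>r_{q_1}$;*

*(ii) if $\Sigma=\lambda I$ on $\mathcal M^\perp$, then $r_1=p\sigma^2$, whereas $r_0\to u^*\sigma^2$ as $\lambda\to0$ with the other parameters fixed.*

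In case (i), the true index is the least efficient of all consistent fixed choices. In case (ii), a single surplus step removes the whole gain over least squares.

### 3.2. The law of the staircase when $p$ may grow

We now fix the $\lambda_i$, the $\|\nu_i\|$ and $\sigma$, and let the multiplicities depend on $n$ in any way. Given independent variables $\chi^2_{ir}$ with $p_i-r+1$ degrees of freedom, for $1\le r\le p_i$, define
$$g_{ir}=V_i\lambda_i^{2r-2}n^{-r}\chi^2_{i1}\cdots\chi^2_{ir},\qquad
D_j^\pm=\sum\ \prod_{i<l}(\lambda_i-\lambda_l)^{2j_ij_l}\prod_i\prod_{r=1}^{j_i}\lambda_i^{\pm1}g_{ir}.$$
The sum is over integers $0\le j_i\le p_i$ with $j_1+\cdots+j_q=j$.

**THEOREM 3.** *In this setting, suppose that $p/n\to0$. The variables $\chi^2_{ir}$ can be defined from the data so that, for every fixed $j$ with $u^*+j<p$,*
$$\hat{\mathcal E}_{u^*+j}=\big[1+O_p\{(p/n)^{1/2}\}\big]\,D^-_{j+1}/D^+_j .$$
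*In particular, $\hat F_{u^*+j}$ has the exact order in probability of the $(j+1)$th largest of the numbers $(p_i/n)^r$, $1\le r\le p_i$, $1\le i\le q$, counted with repetitions.*

For fixed $p$, each step of the staircase is a complete run of the population algorithm from a new random seed.

**COROLLARY 3.** *In model (1) with $p$ fixed, let $j=q_1+\cdots+q_{s-1}+r$ with $0\le r<q_s$. Then $n^s\hat F_{u^*+j}\to F_r[z_s]$ in distribution, jointly in $j$. Here $P_iz_s=0$ if $p_i<s$, and otherwise*
$$\|P_iz_s\|^2=V_i\,\chi^2_{i1}\cdots\chi^2_{is}\prod_{l\ne i}(1-\lambda_i/\lambda_l)^{2\min(p_l,s-1)} .$$

When $p$ dominates $n$, noise governs the iteration from the first step.

**PROPOSITION 1.** *In the setting of this subsection, suppose that $n\to\infty$ and $p/n\to\infty$. Then, for every fixed $u\ge0$,*
$$\hat F_u=\{1+o_p(1)\}\operatorname{var}(Y)\,\{n\operatorname{tr}(\Sigma^2)/\operatorname{tr}(\Sigma)^2\}^u .$$

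To first order, the dislocations then decay geometrically at a rate unrelated to $u^*$.

## 4. CHOICE OF $u^*$

Cook et al. (2007, Theorem 4) represent $\hat f_u$ under the null hypothesis as the squared norm of a normalized sum of influence functions. They evaluate the influence function of $B_{u+1}-B_u$ at the empirical distribution, multiply it by the square root of the predictor covariance matrix, and form its sample covariance matrix $\hat\Omega_u$. Their test refers $\hat f_u$ to a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\hat\Omega_u$, or to Satterthwaite's approximation to that sum.

The derivation differentiates $B_{u+1}$ at a point where $R_{u+1}$ is rank deficient. As the next theorem shows, the consequences can be serious. Let
$$h(z)=(z^Tz/z^T\Sigma z)\,z,$$
and let $Dh$ be its derivative.

**THEOREM 4.** *Consider model (1) with $p$ fixed.*

*(i) Jointly in distribution,*
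$$\hat f_{u^*}\to\frac{(Z^TZ)^2}{Z^T\Sigma Z},\qquad\hat\Omega_{u^*}\to\Sigma^{1/2}Dh(Z)\,V\,Dh(Z)^T\Sigma^{1/2}.$$
*If $q_1\ge2$, then $\hat f_{u^*}$ does not differ by $o_p(1)$ from the squared norm of any normalized sum of independent, identically distributed, centred and square-integrable functions of the observations.*

*(ii) Let $g$ be standard normal and $\operatorname{pr}(|g|>z_\alpha)=\alpha$. Consider either version of the nominal level-$\alpha$ test at $u=u^*=1$. The supremum of its lower limiting rejection probability, over models in which $\Sigma$ has two distinct eigenvalues, is at least*
$$\sup_{c>0}\operatorname{pr}\{|g|(g^2+c)>z_\alpha|g^2-c|\}.$$
*This exceeds $0.6$ when $\alpha=0.05$, and is always at least $\operatorname{pr}(1<|g|<1+1/z_\alpha)$.*

*(iii) Let $\hat V_u$ be the sample covariance matrix of the empirical influence function of the residual $\nu-\Sigma B_u$. Reject when $\hat f_u$ exceeds the upper $\alpha$ point of $(z^Tz)^2/z^T\hat\Sigma z$, where $z\sim N(0,\hat V_u)$. This test has limiting size $\alpha$ at $u=u^*$ and limiting power one for $1\le u<u^*$.*

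By (ii), the worst-case size of the original test falls no faster than $\{\log(1/\alpha)\}^{-1/2}$ as $\alpha\to0$. It is above $0.08$ even at $\alpha=10^{-6}$. The calibration in (iii) uses no inverse of $\hat\Sigma$. Applied at $u=1,2,\ldots$ until the first acceptance, it selects $u^*$ with limiting probability $1-\alpha$.

That plug-in calibrations can misbehave at singular parameter values is known from Wald tests (Drton & Xiao, 2016). Here every null parameter value is singular.

## 5. DISCUSSION

Cook et al. identify a small number of eigenspaces as a setting that favours their method. It is also the setting in which surplus steps have the most abrupt effect. For fixed $p$ and a vector seed, $q_1$ surplus steps reproduce $\hat\Sigma^{-1}\hat\nu$ to first order, however large $p$ is. Keeping $ud$ small relative to $n$ is therefore not enough to preserve an efficiency gain.

Several questions remain. Theorem 3 and Proposition 1 answer the question about $p\to\infty$ only for vector seeds in normal models with finitely many fixed eigenvalues, and they exclude $p$ proportional to $n$. We have not determined the later steps of the staircase when the indices $k_l$ differ by two or more. Theorem 4(ii) is a lower bound on the worst-case size, and the calibration in Theorem 4(iii) is justified only for fixed $p$.

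## APPENDIX

### Proofs

We write $\Sigma_t=\Sigma+tW$ and $\nu_t=\nu+tw$, and let $L_t$ be the corresponding version of $L$.

*Proof of Lemma 1.* (i) Multiplication by $x$ preserves the order of the monomials, so $x^jc_l$ has leading monomial $x^{k_l+j}e_l$. The stated polynomials therefore form a triangular basis. The columns $\Sigma^j\nu e_l$ with $j<k_l$ are independent and span all the others, so they form a basis of $\mathcal M$. If $\operatorname{span}(\beta)\subseteq\operatorname{span}(R_u)$, then $\Sigma^{-1}$ maps $\operatorname{span}(R_u)$ into itself. That space is then invariant and equals $\mathcal M$. Hence $u^*=\max_lk_l$.

(ii) If the map is not onto, some nonzero combination $c$ of the $c_l$ has $c(\lambda)=0$ and $L(c^\lambda)=0$. The leading monomial of $c$ is $x^{k_l}e_l$ for some $l$. That of $c^\lambda$ is then $x^{k_l-1}e_l$, contradicting the minimality of $k_l$.

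(iii) The columns of $B_u+(\nu-\Sigma B_u)/\lambda_{\max}$ lie in $\operatorname{span}(R_{u+1})$. The error of this matrix is $(I-\Sigma/\lambda_{\max})(\beta-B_u)$, so $\mathcal E_{u+1}\le(1-\lambda_{\min}/\lambda_{\max})\mathcal E_u$. □

*Proof of Theorem 1.* For a unit eigenvector $v\in\mathcal M^\perp$ with eigenvalue $\lambda$, differentiation gives
$$v^T\dot L(c)=v^Tw\,c(\lambda)+v^TWL(c^\lambda).\tag{A1}$$
As $v$ ranges over an orthonormal eigenbasis of $\mathcal M^\perp$, the rows $v^Tw$ and $v^TW(I-Q)$ can be chosen freely. By Lemma 1(ii), $(\zeta_1,\ldots,\zeta_d)$ therefore has a density on $(\mathcal M^\perp)^d$.

Take $z\in\mathcal M^\perp$ with a nonzero component in each of its $q_1$ eigenspaces. If the $\zeta_l$ are replaced by suitable powers of $\Sigma$ applied to $z$, the generators of $\mathcal K_u$ become $z,\Sigma z,\ldots,\Sigma^{ud-m-1}z$, which are independent. Their Gram determinant is thus a nonzero polynomial in the $\zeta_l$, and is almost surely positive.

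By Lemma 1(i), $\operatorname{span}(\hat R_u)$ is spanned by
$$\hat\Sigma^j\hat\nu e_l\quad(j<k_l),\qquad \hat\Sigma^jn^{1/2}\hat L(c_l)\quad(j<u-k_l).$$
Since $L(c_l)=0$, these vectors converge jointly to $\Sigma^j\nu e_l$ and $\Sigma^j\dot L(c_l)$, which almost surely form a basis of $\mathcal M\oplus\mathcal K_u$. Hence the subspaces converge, and the associated matrix $\hat G_u$ converges to $G_{\mathcal M}+G_{\mathcal K_u}$.

The matrix $(\hat G_u-\hat\Sigma^{-1})\hat\Sigma$ annihilates $\hat L(b)$, so
$$\hat B_u-\hat\beta=(\hat G_u-\hat\Sigma^{-1})\hat L(I_d-xb).$$
Now use $L(I_d-xb)=0$, $G_{\mathcal M}=\Sigma^{-1}(I-Q)$ and $G_{\mathcal K_u}=G_{\mathcal K_u}Q$. □

*Proof of Corollary 1.* The polynomial $1-xb$ is a nonzero multiple of $c_1$. Thus $Z$ is a nonzero multiple of $\zeta_1$, and $G_{\mathcal K_{u^*+j}}Z=B_j[Z]$. This proves the limits for the estimator when $j\le q_1$. At $j=q_1$ the limit is zero, and it remains zero afterwards because $\hat{\mathcal E}_u$ is nonincreasing. Differencing gives the limits for $\hat f_u$.

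Let $0<j<q_1$. Asymptotic linearity would make $Z$ and $\Sigma^{-1}Z-B_j[Z]$ jointly normal. The odd function $z\mapsto\Sigma^{-1}z-B_j[z]$ would then be linear almost everywhere on $\mathcal M^\perp$. It tends to zero at every eigenvector, because $\mathcal E_j[z]\le\mathcal E_1[z]$, so the linear map would be zero. However, $\mathcal E_j[Z]>0$ almost surely. □

*Proof of Theorem 2.* Call the largest $a$ for which $t^a$ divides a nonzero polynomial $A(t,W,w)$ its order. Then $A\asymp t^a$ as $t\to0$ for almost every fixed $(W,w)$. By Condition 1, the sample value of $n^{a/2}A$ converges in distribution to an almost surely nonzero limit.

Off the zero set of a nonzero polynomial, the values of $\mathcal E_u$ and $F_u$ for $(\Sigma_t,\nu_t)$ are ratios of polynomials. By Lemma 1(iii), it is enough to prove that $\mathcal E_u\asymp t^{2s(u)}$ for almost every $(W,w)$.

Choose an orthonormal eigenbasis adapted to $\mathcal M$, and give the vectors in $\mathcal M$ level 0. Among the $p_i$ remaining vectors with eigenvalue $\lambda_i$, give the first $d$ level 1, the next $d$ level 2, and so on. Order the basis by level, and within levels by eigenvalue. Let the levels be $\ell_1\le\cdots\le\ell_p$, and put $N=ud$. Then $s(u)=\ell_{N+1}$.

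For a space $\mathcal C$ of polynomials, let $\Gamma(\mathcal C)$ be the Gram determinant of the image under $L_t$ of a fixed basis. Put $\mathcal C_0=x\mathcal P_u$ and $\mathcal C_l=\mathcal C_0+\mathbb Re_l$. Since $\mathcal E_u$ is the minimum over $C$ of the squared $\Sigma_t^{-1}$-norm of $\nu_t-\Sigma_tR_uC$,
$$\mathcal E_u\asymp\sum_{l=1}^d\Gamma(\mathcal C_l)/\Gamma(\mathcal C_0).$$
We show that the order of $\Gamma(\mathcal C)$ is at least $2(\ell_1+\cdots+\ell_{\dim\mathcal C})$, with equality for $\mathcal C_0$ and for some $\mathcal C_l$ with $l\geq1$. This proves the theorem.

*Lower bound on the order.* Standard perturbation theory (Kato, 1966, Ch. II) gives isometries $U_i$ from the eigenspaces of $\Sigma$ on to the nearby invariant subspaces of $\Sigma_t$, with
$$A_i=U_i^T\Sigma_tU_i=\lambda_iI+O(t),\qquad v_i=U_i^T\nu_t=P_i\nu+O(t).$$
By Taylor's formula, for $s\ge0$ and uniformly for $c$ in bounded subsets of $\mathcal C$,
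$$U_i^TL_t(c)=\sum_{r<s}\frac{(A_i-\lambda_iI)^rv_ic^{(r)}(\lambda_i)}{r!}+\frac{(A_i-\lambda_iI)^sP_i\nu\,c^{(s)}(\lambda_i)}{s!}+O(t^{s+1}).$$
The matrix $P_i\nu$ has rank $m_i-p_i$. Hence $L_t$ is within $O(t^{s+1})$ of a map of rank at most
$$\sum_i\min(m_i,\,sd+m_i-p_i)=m+\sum_i\min(p_i,sd).$$
The $a$th singular value of $L_t$ on $\mathcal C$ is therefore $O(t^{\ell_a})$, which gives the bound.

*Attainment.* It suffices to find one polynomial curve $\{W(t),w(t)\}$ along which the bound is attained.

Deal the ordered basis of $\mathcal M^\perp$ cyclically into $d$ piles, serving the piles $l$ in nondecreasing order of $k_l$. Since the $k_l$ differ by at most one, pile $l$ receives exactly $u-k_l$ of the first $N-m$ vectors, and at most $u+1-k_l$ of the first $N-m+1$. A pile contains at most one vector of any given level and eigenvalue. If it contains one of level $r>1$, it also contains one of level $r-1$ with the same eigenvalue.

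Let $S$ send each of these vectors to the next-level vector with the same pile and eigenvalue, or to zero if there is none, and let $S$ vanish on $\mathcal M$. Let $H=QH(I-Q)$ and $y=Qy$ be matrices to be chosen. Put $J=H+S$ and $T=\operatorname{diag}(t^{\ell_a})$, and take
$$\Sigma_t=\Sigma+TJT^{-1}+(TJT^{-1})^T,\qquad\nu_t=\nu+Ty .$$
Because $J$ raises levels, this is a curve of the required form. Moreover, $T^{-1}L_t\to\tilde L$, the version of $L$ for the pair $(\Sigma+J,\nu+y)$.

We have $(I-Q)\tilde L=L$. For a basis vector $v\in\mathcal M^\perp$ with eigenvalue $\lambda$,
$$v^T\tilde L(c)=v^Ty\,c(\lambda)+v^THL(c^\lambda)+v^TS\tilde L(c^\lambda).$$
The last term involves only rows of lower level. Using Lemma 1(ii) level by level, we can therefore choose $y$ and $H$ so that $\tilde L(c_l)$ is the sum of the level-one vectors in pile $l$, for every $l$.

For a scalar polynomial $f$, the vector $\tilde L(fc_l)$ is then supported on pile $l$. Its coordinate at level $r$ and eigenvalue $\lambda$ is $f^{(r-1)}(\lambda)/(r-1)!$. By Hermite interpolation and Lemma 1(i), $\tilde L$ maps $\mathcal P_u$ bijectively on to the first $N$ coordinates, and maps $\mathcal P_{u+1}$ on to the first $N+1$.

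The matrix $\Sigma+J$ is lower triangular with nonzero diagonal, so $\mathcal C_0=x\mathcal P_u$ is also mapped bijectively on to the first $N$ coordinates. Since $\mathcal P_{u+1}=\mathcal C_0+\mathbb R^d$, some $\mathcal C_l$ is mapped bijectively on to the first $N+1$. The corresponding minors of $L_t$ have exact orders $\ell_1+\cdots+\ell_N$ and $\ell_1+\cdots+\ell_{N+1}$. A Gram determinant is at least the square of any maximal minor, so the bound is attained. □

*Proof of (2) and Corollary 2.* In model (1), $w=W\beta+\eta$, where $\eta\sim N(0,\sigma^2\Sigma)$ is independent of $W$. By (A1), a unit eigenvector $v\in\mathcal M^\perp$ with eigenvalue $\lambda$ satisfies
$$v^TZ=\pi(\lambda)v^T\eta+\lambda\sum_{l\in K}\pi_l(\lambda)\,v^TW\nu_l/\lambda_l .\tag{A2}$$
Over an orthonormal eigenbasis of $\mathcal M^\perp$, the variables $v^T\eta$ and $v^TW\nu_l$ are independent, with variances $\lambda\sigma^2$ and $\lambda\lambda_l\|\nu_l\|^2$. This gives (2), and $V_i>0$ because the $\pi_l$ have no common zero.

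By Corollary 1, the limit of $n^{1/2}(\hat B_{u^*+j}-\beta)$ is $\Sigma^{-1}(\eta-Z)+B_j[Z]$, which equals $\Sigma^{-1}\eta$ for $j\ge q_1$.

In case (i), $\pi$ vanishes at every eigenvalue, so $Z$ is independent of $\eta$. Hence $r_j=p\sigma^2+E(\mathcal E_j[Z])$, and $F_j[Z]>0$ almost surely for $j<q_1$.

In case (ii), $q_1=1$. By (A2), $\operatorname{var}\{v^T(\eta-Z)\}=O(\lambda^3)$, so $r_0=u^*\sigma^2+O(\lambda^2)$. □

*Proof of Theorem 3.* Put $\delta=(p/n)^{1/2}$.

*Step 1: a determinantal formula.* Let $x_a$ be the eigenvalues of $\hat\Sigma$, and let $\omega_a$ be the squared coordinates of $\hat\nu$ in its eigenbasis. A squared distance is a ratio of Gram determinants, so the Cauchy–Binet formula gives
$$\hat{\mathcal E}_u=\frac{H^-_{u+1}}{H^+_u},\qquad H_u^\pm=\sum_{|I|=u}\ \prod_{a\in I}\omega_ax_a^{\pm1}\prod_{a<a'\in I}(x_a-x_{a'})^2 .\tag{A3}$$
Since $\|\hat\Sigma-\Sigma\|=O_p(\delta)$, the eigenvalues form $q$ clusters, with spectral projections $\hat P_i$. Put
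$$U_i=\hat P_iP_i(P_i\hat P_iP_i)^{-1/2},\qquad A_i=U_i^T\hat\Sigma U_i,\qquad v_i=U_i^T\hat\nu,$$
the inverse being taken on the range of $P_i$. Let $h_{ir}$ be the squared distance from $A_i^rv_i$ to $\operatorname{span}(v_i,\ldots,A_i^{r-1}v_i)$.

Group the sets $I$ by their numbers $u_i\le m_i$ of elements in each cluster. All terms are nonnegative, so
$$H_u^\pm=\{1+O_p(\delta)\}\sum_{u_1+\cdots+u_q=u}\ \prod_{i<l}(\lambda_i-\lambda_l)^{2u_iu_l}\prod_i\prod_{r<u_i}\lambda_i^{\pm1}h_{ir}.\tag{A4}$$

*Step 2: reduction to diagonal blocks.* For $i\in K$, $v_i=\nu_i+O_p(\delta)$. For $i\notin K$, the first-order expansion of $v_i$ is
$$\tilde v_i=n^{-1}\sum_aP_iX_a\xi_{ia},\qquad\xi_{ia}=Y_a+\sum_{l\in K}\nu_l^TX_a/(\lambda_i-\lambda_l).$$
The first-order expansion of $A_i$ is $P_i\hat\Sigma P_i$. We claim that, for some scalars $\gamma_i$,
$$\|A_i-P_i\hat\Sigma P_i-\gamma_iI\|=O_p\{\delta(m_i/n)^{1/2}\},\qquad \|v_i-\tilde v_i\|=O_p\{\delta(m_i/n)^{1/2}\}\quad(i\notin K).\tag{A5}$$

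Let $\mathbb G$ be the standard normal matrix with rows $(X_a^T\Sigma^{-1/2},\varepsilon_a/\sigma)$, and let $\Xi=\mathbb G^T\mathbb G/n-I$. The event $\mathcal A=\{\|\Xi\|\le C\delta\}$ has probability arbitrarily close to one for large $C$.

By the contour integral for $\hat P_i$, the remainders $A_i-P_i\hat\Sigma P_i$ and $v_i-\tilde v_i$ are bounded holomorphic functions of $\Xi$ on an operator-norm ball. Neither the radius nor the bound depends on the multiplicities, and both remainders vanish to second order at zero. By Cauchy's estimates, on $\mathcal A$ they are Lipschitz functions of $\mathbb G$, from the Frobenius norm to the operator norm, with constant $O(\delta n^{-1/2})$.

Orthogonal transformations of the $i$th block of $\mathbb G$ preserve both its law and $\mathcal A$. The conditional mean of the first remainder given $\mathcal A$ is therefore a scalar matrix. For $i\notin K$, changing the sign of that block shows that the second remainder has conditional mean zero.

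Extend each scalar linear functional of a remainder from $\mathcal A$ to a Lipschitz function on the whole space. When $\operatorname{pr}(\mathcal A)\ge1/2$, the mean of the extension differs from the conditional mean by at most twice the Lipschitz constant. Gaussian concentration, and a union bound over a $1/4$-net of the unit sphere with at most $9^{m_i}$ points, now give (A5).

*Step 3: the chi-squared variables.* We use the bidiagonal model of Silverstein (1985) and Dumitriu & Edelman (2002). For an $n\times M$ standard normal matrix $\mathbb N$ with $M\le n$, the Lanczos process for $\mathbb N^T\mathbb N$ from a fixed vector has squared off-diagonal entries $\chi^2_{n-s+1}\chi^2_{M-s}$, for $1\le s<M$. From the vector $\mathbb N^T\xi$, with $\xi$ fixed, they are $\chi^2_{n-s}\chi^2_{M-s}$, and $\|\mathbb N^T\xi\|^2=\|\xi\|^2\chi^2_M$. In each case all the chi-squared variables are independent.

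Apply the first statement to $(P_i\hat\Sigma P_i,\nu_i)$ for $i\in K$. Apply the second to $(P_i\hat\Sigma P_i,\tilde v_i)$ for $i\notin K$, conditionally on the responses and the blocks in $K$. This defines independent variables $\chi^2_{ir}$ with the stated degrees of freedom.

Gram determinants of Krylov sequences do not change when a scalar matrix is added to the operator. The matrix $(n/m_i)^{1/2}(P_i\hat\Sigma P_i-\lambda_iI)$ has norm $O_p(1)$. By the bidiagonal model, its Krylov Gram determinants of any fixed size not exceeding $m_i$, formed from the normalized starting vector, are bounded away from zero in probability. Thus (A5) changes them by a factor $1+O_p(\delta)$. Also, $\chi^2_{n-s}/n=1+O_p(\delta)$. Up to factors $1+O_p(\delta)$, we obtain
$$h_{ir}=\|\nu_i\|^2\prod_{s=1}^r\frac{\lambda_i^2\chi^2_{is}}n\quad(i\in K),\qquad
h_{i,r-1}=\frac{\operatorname{var}(\xi_{i1})}{\lambda_i}\prod_{s=1}^r\frac{\lambda_i^2\chi^2_{is}}n\quad(i\notin K).$$

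*Step 4: assembly.* Let $u\ge u^*$. Suppose that a term of (A4) has $u_i=0$ for some $i\in K$. Then some cluster $l$ has $u_l>1\{l\in K\}$, and its last factor $h_{l,u_l-1}$ is $O_p(\delta^2)$. Moving one element from $l$ to $i$ shows that the term is $O_p(\delta^2)$ times another term. We may therefore keep only the terms with $u_i=1\{i\in K\}+j_i$ and $j_i\geq0$.

Put $\Lambda=\prod_{l\in K}\lambda_l$. Formula (2) reduces to
$$V_i=\lambda_i^2\pi'(\lambda_i)^2\|\nu_i\|^2\quad(i\in K),\qquad V_i=\lambda_i\pi(\lambda_i)^2\operatorname{var}(\xi_{i1})\quad(i\notin K).$$
The factor $h$ of the $r$th surplus element in cluster $i$, multiplied by $\prod_{l\in K\setminus\{i\}}(\lambda_i-\lambda_l)^2$, is therefore $\Lambda^2g_{ir}\{1+O_p(\delta)\}$. Hence
$$H^\pm_{u^*+j}=\{1+O_p(\delta)\}\,C_0\Lambda^{2j\pm1}D_j^\pm ,$$
where $C_0$ depends neither on $j$ nor on the sign. Substitution in (A3) proves the formula.

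Finally, $g_{ir}$ has exact order $(p_i/n)^r$ in probability, and these orders decrease with $r$. Thus $D_j^\pm$ has the order of the product of the $j$ largest of them. Lemma 1(iii), applied to the sample, transfers the resulting order from $\hat{\mathcal E}_u$ to $\hat F_u$. □

*Proof of Corollary 3.* Put $a_i=\min(p_i,s-1)$. For $0\le r\le q_s$, the leading terms of $D^\pm_{\sum a_i+r}$ have $j_i=a_i+1\{i\in I\}$, where $I$ is an $r$-element subset of $\{i:p_i\ge s\}$. Divide them by the term with $I$ empty. The result is the sum $H_r^\pm$ of (A3), with nodes $\lambda_i$ and weights $g_{is}\prod_{l\ne i}(\lambda_i-\lambda_l)^{2a_l}$.

The divisors for the two signs have ratio $\prod_l\lambda_l^{-2a_l}$. Absorbing this factor into the weights gives $n^s\hat{\mathcal E}_{u^*+j}\to\mathcal E_r[z_s]$ for $r<q_s$. At $r=q_s$ both sides have limit zero. Differencing completes the proof. □

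*Proof of Proposition 1.* Let $\mathbb X$ be the data matrix, $y$ the response vector and $A=\mathbb X\mathbb X^T/n$. The fitted vector $\mathbb X\hat B_u$ is the projection of $y$ on to $\operatorname{span}(Ay,\ldots,A^uy)$. Thus $\hat F_u=\rho_u-\rho_{u+1}$, where $n\rho_u$ is the residual sum of squares.

All eigenvalues of $A$ are $\bar x\{1+o_p(1)\}$, where $\bar x=\operatorname{tr}(\Sigma)/n$. Writing $\rho_u$ as a ratio of Gram determinants gives
$$n\rho_u=\{1+o_p(1)\}\,\bar x^{-2u}\operatorname{dist}^2\{A^uy,\operatorname{span}(y,\ldots,A^{u-1}y)\}.$$
Put $\tau^2=\operatorname{tr}(\Sigma^2)/n\to\infty$ and $\bar A=(\mathbb XQ\mathbb X^T/n-\bar xI)/\tau$. Then $(A-\bar xI)/\tau=\bar A+o_p(1)$ in operator norm. The matrix $\bar A$ has norm $O_p(1)$, is orthogonally invariant and is independent of $y$.

Along subsequences on which the ratios $m_i/p$ converge, the empirical spectral distribution of $\bar A$ tends to the semicircle law with unit variance (Wang & Paul, 2014). By invariance, $y^T\bar A^jy/\|y\|^2$ tends in probability to the $j$th moment of that law. Its monic orthogonal polynomials have unit norm, so the squared distance above is $\|y\|^2\tau^{2u}\{1+o_p(1)\}$. Hence $\rho_u=\operatorname{var}(Y)(\tau/\bar x)^{2u}\{1+o_p(1)\}$, and $\rho_{u+1}=o_p(\rho_u)$. □

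*Proof of Theorem 4.* (i) Let $\Delta$ denote $B_{u^*+1}-B_{u^*}$ as a function of the covariance matrix and the seed. As in the proof of Theorem 1,
$$t^{-1}\Delta(\Sigma_t,\nu_t)=(G_{u^*+1}-G_{u^*})\,t^{-1}L_t(\pi).$$
Here the matrices $G$ are formed from $\Sigma_t$, and the larger subspace is obtained by adjoining $t^{-1}L_t(\pi)$ to the smaller. This vector is a polynomial in $(t,W,w)$. The right-hand side is therefore analytic near every point $(0,W,w)$ with $Z\ne0$, and it equals $h(Z)$ at $t=0$.

Differentiate with respect to $(W,w)$. The derivative of $\Delta$ at the sample moments converges in distribution to $Dh(Z)$ composed with the linear map $(W,w)\mapsto Z$. The sample covariance matrix of $(X_aX_a^T,X_aY_a)$ is consistent for that of $(W,w)$. The joint limit follows.

If the stated representation held, the joint central limit theorem would give $(Z^TZ)^2/Z^T\Sigma Z=\|N\|^2$ for some $N$ jointly normal with $Z$. Taking conditional expectations given $Z$ would make the ratio a polynomial on $\mathcal M^\perp$. A positive definite quadratic form in at least two variables is irreducible over the reals. Hence $z^T\Sigma z$ would be proportional to $z^Tz$ on $\mathcal M^\perp$, which means that $q_1=1$.

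(ii) Take $\Sigma=\operatorname{diag}\{1,1,(c/M)I_M\}$, $\beta=(1,0,\ldots,0)^T$ and $\sigma=1$, so that $u^*=1$. By (2), $Z=(0,g,y^T)^T$, where $y$ is independent of $g$ and has independent normal coordinates with variance $(c/M)\{1+o(1)\}$ as $M\to\infty$. Thus, in probability,
$$Z^TZ\to g^2+c,\qquad Z^T\Sigma Z\to g^2,\qquad a=Z^TZ/Z^T\Sigma Z\to1+c/g^2 .$$
For an independent copy $Z'=(0,g',y'^T)^T$,
$$Dh(Z)Z'=aZ'+2Z\,(Z-a\Sigma Z)^TZ'/Z^T\Sigma Z .$$
Given $Z$, the variance of $y^Ty'$ tends to zero in probability. The second coordinate of $Dh(Z)Z'$ therefore approaches $(2-a)g'$ in conditional mean square, and the last $M$ coordinates have conditional mean squared $\Sigma$-norm tending to zero.

Consequently, as $M\to\infty$, the limiting statistic in (i) tends to $(g+c/g)^2$. The largest eigenvalue of the limiting $\hat\Omega_1$ tends to $(1-c/g^2)^2$, and the sum of its other eigenvalues tends to zero. Near such a spectrum Satterthwaite's rule uses one degree of freedom, and both critical values approach $z_\alpha^2(1-c/g^2)^2$. The portmanteau theorem, applied first in $n$ and then in $M$, gives the lower bound.

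For $\alpha=0.05$, take $c=0.36$ and note that $z_\alpha<1.96$. The function
$$x(x^2+0.36)-1.96\,|x^2-0.36|$$
increases on $[0,0.6]$ and is positive at $0.48$. On $[0.6,\infty)$ it is a cubic whose minimum, near $x=1.207$, exceeds $0.04$. The probability is therefore at least $\operatorname{pr}(|g|>0.48)>0.63$.

For general $\alpha$, take $c=1$. If $1<x<1+1/z_\alpha$, then $z_\alpha(x^2-1)<x+1<x(x^2+1)$.

(iii) For $u\le u^*$, $R_u$ has full rank, so $\nu-\Sigma B_u$ is smooth and $\hat V_u$ converges in probability. By Corollary 1, $n^{1/2}(\hat\nu-\hat\Sigma\hat B_{u^*})\to Z$, so $\hat V_{u^*}\to V$. The ratio $(z^Tz)^2/z^T\Sigma z$, defined as zero at $z=0$, is continuous in $(z,\Sigma)$. Its distribution function at $z=Z$ is continuous and strictly increasing on $(0,\infty)$, so the estimated critical value is consistent. For $u<u^*$, the critical value is $O_p(1)$, whereas $\hat f_u/n\to F_u>0$ by Lemma 1(iii). □
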